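# One Expert per Interaction: The Exact Expert Budget of Neural Additive Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models are easy to inspect, but they cannot express interactions. Neural Additive Experts (NAEs) add interactions by giving each of $n$ features several experts and a softmax gate. Xiong, Sinha and Zhang (2026) showed that $1+2\sum_{j\ne i}M_{ij}$ experts for feature $i$ suffice to approximate a pairwise model with $M_{ij}$ separable terms for the pair $(i,j)$. We determine the exact requirement. NAEs with $K_i$ experts for feature $i$ approximate all such models to arbitrary precision if and only if
$$\sum_i(K_i-1)\ \ge\ \sum_{i<j}M_{ij}.$$
The same rule, one expert per term, holds for products of any number of positive factors. It also holds under sparse routing, where only the active experts count. The lower bound allows arbitrary encoders, unbounded parameters and arbitrary routing rules, and it applies to explicit analytic targets. Its proof turns a rank constraint on Hessians into a polynomial equation that every NAE satisfies on finite grids.

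## 1 INTRODUCTION

A model used for consequential decisions should be both accurate and open to inspection. Generalized Additive Models (GAMs) can be inspected one feature at a time, but they miss interactions. Models with pairwise terms, called GA²Ms (Lou et al., 2013), capture some interactions at the price of many more components.

Xiong, Sinha and Zhang (2026) proposed NAEs as a compromise. Each feature keeps a single contribution, which is a context-dependent average of several univariate experts. Their main expressivity result (their Theorem 2) says that an NAE with dense routing approximates any GA²M with
$$K_i\le 1+2\sum_{j\ne i}M_{ij}\tag{1}$$
experts for feature $i$. Here $M_{ij}$ is the number of separable terms used to approximate the interaction of features $i$ and $j$.

This leaves open how many experts are needed. Separation rank alone does not answer the question, since three experts can approximate certain targets of arbitrarily large rank (Section 4). Derivatives do not answer it directly either, because encoders need not be smooth and approximating sequences may have diverging parameters.

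In this work, we find the exact number. Our contributions are as follows:

- We replace (1) by a **necessary and sufficient** condition (Theorem 1 and Corollary 1). When every pair has $M$ terms, the common number of experts per feature falls from $1+2(n-1)M$ to $1+\lceil (n-1)M/2\rceil$, and no smaller number works.
- We extend the exact count to interactions of every order and to sparse routing. The lower bound holds for every target with algebraically independent factors, and for an open dense set of factors.
- We give an exact representation of pairwise targets, with fixed parameters, whose size is asymptotically optimal as $M$ grows (Proposition 1).
- We derive the sharp order $K^{-s/(q-1)}$ of the error for $s$-smooth interactions of order $q$ (Theorem 2).

## 2 NEURAL ADDITIVE EXPERTS

### 2.1 Experts and Gating

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Feature $x_j$ ranges over an infinite compact set $\mathcal X_j\subset\mathbb R$, and $\mathcal X=\prod_j\mathcal X_j$.

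The head of feature $i$ has $K_i$ experts, with continuous outputs $g_{ik}(x_i)$. Its logits are affine functions of continuous encodings of the individual features. As in the theorem of Xiong et al., the encoders and their dimension are unrestricted. A logit is therefore an arbitrary continuous additive function, and its exponential is an arbitrary product
$$w_{ik}(x)=\prod_{j=1}^n w_{ikj}(x_j),\qquad w_{ikj}>0\ \text{continuous}.$$
We call $w_{ik}$ the *weight* of the expert. If $S_i(x)$ is the set of active experts of head $i$, the prediction is
$$\hat y(x)=\omega_0+\sum_{i=1}^n o_i(x),\qquad o_i(x)=\frac{\sum_{k\in S_i(x)}w_{ik}(x)\,g_{ik}(x_i)}{\sum_{k\in S_i(x)}w_{ik}(x)}.\tag{2}$$

### 2.2 Routing and the Expert Budget

Fix integers $1\le C_i\le K_i$. In the class $\mathrm{NAE}(\mathbf K,\mathbf C)$, the set $S_i(x)$ consists of the $C_i$ experts of largest weight, with ties broken by index. Dense routing is the case $\mathbf C=\mathbf K$. We write $\mathrm{NAE}(K)$ when all $K_i$ and $C_i$ equal $K$.

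Lower bounds are proved for the larger class $\mathrm{NAE}^*(\mathbf K,\mathbf C)$. There $S_i(x)$ may be any nonempty set of at most $C_i$ experts, depending on $x$ in any way.

All these classes are closed under adding a GAM $\sum_if_i(x_i)$: add $f_i$ to every expert of head $i$. We define the **expert budget** as
$$B=\sum_{i=1}^n(C_i-1).$$

## 3 THEORETICAL ANALYSIS OF THE EXPERT BUDGET

We first construct approximations with one expert per term, and then show that every one of these experts is needed. Where only a sketch is given here, the complete proof is in Appendix A.

**Model classes.** An *interaction pattern* is a list $\mathcal T=(T_1,\dots,T_R)$ of $R\ge1$ subsets of $[n]$, each of size at least two. Repetitions are allowed. Let $\mathcal F(\mathcal T)$ be the class of functions
$$f(x)=\sum_{i=1}^nf_i(x_i)+\sum_{m=1}^Rc_m\prod_{j\in T_m}u_{mj}(x_j),\tag{3}$$
where $c_m\in\mathbb R$, all $f_i$ and $u_{mj}$ are continuous, and $u_{mj}>0$.

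We call $f$ *nondegenerate* if every $c_m\neq0$ and, for each $j$, the functions $\{u_{mj}:j\in T_m\}$ are algebraically independent. This means that no nonzero real polynomial in them vanishes identically on $\mathcal X_j$. An example is
$$f_{\mathcal T}(x)=\sum_{m=1}^R\exp\Big(\sum_{j\in T_m}x_j^m\Big).\tag{4}$$
Indeed, a polynomial relation among $e^t,e^{t^2},\dots,e^{t^R}$ on an infinite compact set extends to $\mathbb R$ by analyticity. This is impossible, because one of its monomials dominates the others as $t\to\infty$.

### 3.1 From separable terms to single experts

For pairwise terms, positivity of the factors costs nothing. This is the case $q=2$ of the following lemma.

**Lemma 1 (Positive factors).** A product of $q\ge2$ real continuous functions of distinct features is a GAM plus a linear combination of $q-1$ products of positive continuous functions of the same features.

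*Proof.* The expression $p(t)=\prod_j(u_j+t)-t^q-t^{q-1}\sum_ju_j$ has degree at most $q-2$ in $t$, and $p(0)=\prod_ju_j$. By Lagrange interpolation, $p(0)$ is a fixed linear combination of the values of $p$ at any $q-1$ distinct nodes. Choose nodes larger than $\max_j\|u_j\|_\infty$. ∎

**Lemma 2 (One-expert product construction).** If $B\ge R$, every $f\in\mathcal F(\mathcal T)$ is a uniform limit of functions in $\mathrm{NAE}(\mathbf K,\mathbf C)$.

*Proof.* Put $\pi_m=\prod_{j\in T_m}u_{mj}$. Partition $[R]$ into sets $J_i$ with $|J_i|\le C_i-1$. A term may be assigned to a feature on which it does not depend. For $\delta>0$, give head $i$:

- an anchor expert with weight $1$ and output $f_i$;
- for each $m\in J_i$, an expert with weight $\delta\pi_m$ and output $f_i+c_m/\delta$;
- weight $\delta^2$ and output $f_i$ for each remaining expert.

Each $\pi_m$ is bounded above and away from zero. For small $\delta$, the anchor and the experts indexed by $J_i$ are therefore always active. With $e_i=C_i-1-|J_i|$, we get
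$$o_i=f_i+\frac{\sum_{m\in J_i}c_m\pi_m}{1+\delta\sum_{m\in J_i}\pi_m+e_i\delta^2}.$$
Taking $\omega_0=0$ gives $\|\hat y-f\|_\infty=O(\delta)$. ∎

By the Stone–Weierstrass theorem, Lemmas 1 and 2 also show that $\bigcup_K\mathrm{NAE}(K)$ is dense in all of $C(\mathcal X)$.

### 3.2 From Hessian rank to an equation on grids

We now treat the values of the factors as free variables. Put $\Omega=[1,2]^R$ and $z_j=(z_{1j},\dots,z_{Rj})\in\Omega$, and define
$$Q(z)=\sum_{m=1}^R\prod_{j\in T_m}z_{mj}.$$
This polynomial ignores the coordinates $z_{mj}$ with $j\notin T_m$.

We collect the quantities in (2) that depend on feature $j$, and allow them to be complex:
$$a_j=\big((g_{jk})_k,\,(w_{ikj})_{i,k}\big)\in\mathcal A_j=\mathbb C^{K_j}\times(\mathbb C\setminus\{0\})^{K_1+\dots+K_n}.$$
A *mask* is a tuple $S=(S_1,\dots,S_n)$ with $S_i\subseteq[K_i]$ and $1\le|S_i|\le C_i$. It defines the rational function
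$$\Phi_S(a)=\sum_{i=1}^n\frac{\sum_{k\in S_i}g_{ik}\prod_jw_{ikj}}{\sum_{k\in S_i}\prod_jw_{ikj}}=\frac{P_S(a)}{D_S(a)},$$
where $D_S$ is the product of the $n$ denominators. After absorbing $\omega_0$ into the first head, every member of $\mathrm{NAE}^*(\mathbf K,\mathbf C)$ has the form $\Phi_{S(x)}(a_1(x_1),\dots,a_n(x_n))$.

Let $\Lambda$ be the $nR\times nR$ diagonal matrix that equals $j$ on the coordinates of the block $z_j$, and write $[\Lambda,H]=\Lambda H-H\Lambda$. This commutator annihilates the Hessian of any sum of functions of single blocks. All matrix norms are operator norms.

**Lemma 3 (Commutator rank).**

(a) Let $\alpha_j$ be $C^2$ maps from open subsets of $\mathbb R^R$ to $\mathcal A_j$, and let $F(z)=\Phi_S(\alpha_1(z_1),\dots,\alpha_n(z_n))$. Wherever $D_S\ne0$, the matrix $[\Lambda,\nabla^2F]$ has rank at most $2B$.

(b) For $z\in\Omega^n$, the matrix $[\Lambda,\nabla^2Q(z)]$ is at distance at least $1$ from every complex matrix of rank less than $2R$.

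*Proof.* (a) Fix a head $i$ and put $r=|S_i|-1$. Choose local logarithms of the $w_{ikj}$, and divide the numerator and denominator of the head by one of its weights. Then $o_i(z)=\Theta(z_i,\ell(z))$. Here each component of $\ell=(\ell_1,\dots,\ell_r)$ is a sum of functions of single blocks, and $\Theta$ is $C^2$ and holomorphic in $\ell$. The chain rule gives
$$\nabla^2o_i=\Xi+J\Sigma J^\top+YJ^\top+JY^\top.$$
In this formula $\Xi$ is block diagonal, $\Sigma=\nabla_\ell^2\Theta$ is symmetric, and $J$ has the $r$ columns $\nabla\ell_k$. The columns of $Y$ are $\nabla_{z_i}\partial_{\ell_k}\Theta$, extended by zero outside block $i$.

Let $\Lambda_i$ be $\Lambda$ with the index $i$ subtracted from every diagonal entry. It has the same commutators as $\Lambda$, it commutes with $\Xi$, and $\Lambda_iY=0$. Hence
$$[\Lambda,\nabla^2o_i]=E-E^\top,\qquad E=\Lambda_iJ(J\Sigma+Y)^\top.$$
This has rank at most $2r\le2(C_i-1)$. Summing over the heads proves (a).

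(b) Group the coordinates by the term index $m$. Then $[\Lambda,\nabla^2Q]$ is a direct sum of $R$ real skew-symmetric matrices. For distinct $j,l\in T_m$, the $m$-th matrix has the entry $(j-l)\prod_{h\in T_m\setminus\{j,l\}}z_{mh}$, of absolute value at least $1$. The nonzero singular values of a real skew-symmetric matrix occur in equal pairs. So at least $2R$ singular values of the direct sum are at least $1$, which proves (b). ∎

Lemma 3 excludes exact representation by smooth encoders when $B<R$. The next lemma excludes approximation, with no smoothness assumption and no bound on the parameters.

**Lemma 4 (Error floor).** Suppose $B<R$. There is $\epsilon_0>0$, depending only on $\mathbf K,\mathbf C,\mathcal T$, with the following property. For any Borel maps $a_j:\Omega\to\mathcal A_j$ with finitely many values, some $z\in\Omega^n$ satisfies
$$|\Phi_S(a_1(z_1),\dots,a_n(z_n))-Q(z)|>\epsilon_0$$
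for every mask $S$ whose denominator is nonzero there.

*Proof sketch.* If the error is at most $\epsilon$ everywhere, one mask achieves it on a fixed fraction of $\Omega^n$. On a product set whose measure is bounded below, we can then replace the $a_j$ by semialgebraic maps of bounded complexity without exceeding this error. A semialgebraic error function of size $\epsilon$ has a Hessian of size $O(\epsilon)$ at some point. For small $\epsilon$ this contradicts Lemma 3. See Appendix A.2. ∎

Given $N$ points $x_j^1,\dots,x_j^N$ for each feature, the *table* of a function $h$ is the array $\big(h(x_1^{s_1},\dots,x_n^{s_n})\big)_{s\in[N]^n}$.

**Lemma 5 (Grid equation).** Suppose $B<R$. There are $N$ and a polynomial $G$ on $\mathbb C^{[N]^n}$ such that:

(a) $G$ vanishes on every table of every $\hat y\in\mathrm{NAE}^*(\mathbf K,\mathbf C)$;

(b) $G_Q=G\big((Q(z_1^{s_1},\dots,z_n^{s_n}))_s\big)$ is a nonzero polynomial in the variables $z_{mj}^t$, where $j\in T_m$ and $t\in[N]$.

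*Proof.* Choose distinct points $\zeta^1,\dots,\zeta^N\in\Omega$ so densely that rounding each $z_j$ to a nearest one changes $Q$ by at most $\epsilon_0/2$. Let $\tau$ be the table of $Q$ on this grid. Let $W$ be the set of all arrays
$$\big(\Phi_{S(s)}(a_1^{s_1},\dots,a_n^{s_n})\big)_{s\in[N]^n},$$
where $a_j^t\in\mathcal A_j$, the masks $S(s)$ are arbitrary, and all denominators are nonzero.

No element of $W$ is within $\epsilon_0/2$ of $\tau$ in every entry. Otherwise the maps sending $z_j$ to $a_j^t$, where $\zeta^t$ is its rounding, would contradict Lemma 4.

The set $W$ is a finite union of images of regular maps on Zariski open subsets of complex affine space. By Chevalley's theorem it is constructible. The Euclidean and Zariski closures of a constructible subset of complex affine space coincide (Mumford, 1976, Chapter 2). Thus some polynomial $G$ vanishes on $W$ and has $G(\tau)\ne0$. Every table in (a) belongs to $W$, and $G(\tau)$ is a value of $G_Q$. ∎

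### 3.3 The exact budget

**Theorem 1 (Exact expert budget).** Fix $\mathbf K$, $\mathbf C$ and a pattern $\mathcal T$ with $R$ terms. The uniform closure of $\mathrm{NAE}(\mathbf K,\mathbf C)$ contains $\mathcal F(\mathcal T)$ if and only if
$$\sum_{i=1}^n(C_i-1)\ge R.$$
If this inequality fails, then:

(a) For every nondegenerate $f\in\mathcal F(\mathcal T)$ there are a finite set $X\subset\mathcal X$ and $\epsilon>0$ such that $\max_{x\in X}|\hat y(x)-f(x)|\ge\epsilon$ for all $\hat y\in\mathrm{NAE}^*(\mathbf K,\mathbf C)$.

(b) For fixed nonzero $c_m$, the conclusion of (a) holds for an open dense set of positive factors $(u_{mj})$ in the uniform topology.

(c) Every nondegenerate $f$ has positive $L^p(\mu)$ distance from the measurable members of $\mathrm{NAE}^*(\mathbf K,\mathbf C)$. This holds for all $1\le p<\infty$ and all product probability measures $\mu$ with full support.

*Proof.* Sufficiency is Lemma 2. Necessity follows from (a), applied to (4). Assume $B<R$, and take $N$ and $G$ from Lemma 5. The class is closed under adding GAMs, so we may assume that all $f_i=0$. Absorb each $c_m$ into one factor of its term, which preserves algebraic independence. The value of $G$ on a table of $f$ is then $G_Q$ evaluated at $z_{mj}^t=u_{mj}(x_j^t)$.

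(a) Choose the points $x_j^t$ one at a time, keeping the polynomial in the remaining variables nonzero. To make one choice, regard the current polynomial as a polynomial in the variables other than $(z_{mj}^t)_m$. One of its coefficients is a nonzero polynomial in $(z_{mj}^t)_m$. Algebraic independence, applied to its real or imaginary part, gives a point $x_j^t$ at which this coefficient does not vanish.

We obtain a grid $X$ on which $G$ is nonzero at the table of $f$. It is therefore nonzero in a neighborhood of that table. By Lemma 5(a), this neighborhood contains no table of an NAE.

(b) Fix $N$ distinct points in each $\mathcal X_j$. The condition $G_Q\ne0$ at the corresponding factor values is open. It is dense because these values can be perturbed independently by continuous bump functions, and a nonzero polynomial cannot vanish on a real open set.

(c) Suppose that a sequence of NAEs converges to $f$ in $L^p(\mu)$. A subsequence converges almost everywhere. Draw all $x_j^t$ independently from the marginals of $\mu$. Each grid point has law $\mu$, so $G$ vanishes on the table of $f$ almost surely. By continuity and full support, it vanishes on every table of $f$. This contradicts the proof of (a). ∎

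**Corollary 1 (Optimal GA²M containment).** Fix integers $M_{ij}\ge0$, not all zero. Consider the GA²Ms whose interaction $f_{ij}$ is a sum of at most $M_{ij}$ products $u(x_i)v(x_j)$ of real continuous functions. Dense NAEs with $K_i$ experts approximate all of them to arbitrary precision if and only if $\sum_i(K_i-1)\ge\sum_{i<j}M_{ij}$. The least common number of experts per feature is
$$K^\star=1+\Big\lceil\frac1n\sum_{i<j}M_{ij}\Big\rceil.\tag{5}$$

*Proof.* By Lemma 1, this class is $\mathcal F(\mathcal T)$ for the pattern that lists each pair $\{i,j\}$ exactly $M_{ij}$ times. Apply Theorem 1. ∎

For an arbitrary GA²M, choose separable approximations with $M_{ij}$ terms and total error below $\epsilon$. Then (5) experts per feature give error below $\epsilon$. The corollary shows that no bound depending only on the $M_{ij}$ can be smaller.

### 3.4 Exact representation with fixed parameters

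Lemma 2 uses expert outputs of order $1/\delta$. This makes the range of possible contributions of a feature wide, which matters for interpretation. For pairwise targets, a few more experts remove both the approximation error and the diverging parameters.

**Proposition 1 (Exact pairwise representation).** Let $f$ be as in Corollary 1, and write $M_{ij}=m_{ij}+m_{ji}$ with nonnegative integers. Then $f$ is represented exactly by a dense NAE with
$$K_i=\max\Big\{1,\sum_{j:\,m_{ij}>0}(m_{ij}+1)\Big\}.$$
If all $M_{ij}=M\ge1$, then $K=\lceil(n-1)M/2\rceil+\lfloor n/2\rfloor$ suffices.

*Proof.* Assign to head $i$ a total of $m_{ij}$ terms $u_{ijl}(x_i)v_{ijl}(x_j)$ of the pair $\{i,j\}$. Shift and rescale the $v_{ijl}$, adjusting $u_{ijl}$ and $f_i$, so that $v_{ijl}>0$ and $\sum_lv_{ijl}<1$. Let $d_i$ be the number of $j$ with $m_{ij}>0$. If $d_i=0$, use the single expert $f_i$.

Otherwise, for each such $j$, use $m_{ij}$ experts with weights $v_{ijl}$ and outputs $f_i+d_iu_{ijl}$. Add one expert with weight $1-\sum_lv_{ijl}$ and output $f_i$. The weights of the head sum to $d_i$, so $o_i=f_i+\sum_{j,l}u_{ijl}v_{ijl}$.

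For the last claim, arrange the features in a cycle and give each head its pairs with the next $\lfloor(n-1)/2\rfloor$ features. If $n$ is even, split the terms of each antipodal pair as evenly as possible. A head with too few experts can be padded by splitting one expert into copies. ∎

The proof of (1) in Xiong et al. normalizes each pair of experts separately, whereas a head has a single softmax. Proposition 1 uses a single softmax and stays within their count.

### 3.5 Smooth interactions

Smooth targets usually have infinite separation rank, so their expert count depends on the accuracy. Take $\mathcal X=[0,1]^n$ and integers $2\le q\le n$ and $s\ge1$. Let $\mathcal H_q^s$ consist of the sums $\sum_{|T|=q}f_T(x_T)$ in which each $f_T$ has continuous partial derivatives of orders $0,\dots,s$, all bounded by $1$.

**Theorem 2 (Sharp approximation order).** With constants depending only on $n,q,s$,
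$$\sup_{f\in\mathcal H_q^s}\ \inf_{\hat y\in\mathrm{NAE}(K)}\|\hat y-f\|_\infty\asymp K^{-s/(q-1)}.$$

*Proof sketch.* The upper bound combines polynomial approximation with Lemmas 1 and 2. The lower bound adapts to NAEs the sign-pattern count that Malykhin (2020) used for sums of products. See Appendix A.3. ∎

## 4 EXAMPLES

**Comparison of expert counts.** The table gives the common number of experts per feature under dense routing.

| Target | Bound (1) | Necessary and sufficient |
|---|---|---|
| All pairs, $M$ terms each | $1+2(n-1)M$ | $1+\lceil(n-1)M/2\rceil$ |
| All pairs, $n=8$, $M=1$ | $15$ | $5$ |
| All $q$-subsets, $q\ge3$, $M$ positive products each | not covered | $1+\lceil\binom nqM/n\rceil$ |

In each row, the explicit function (4) requires the number in the last column.

**Large rank can be cheap.** On $[1,2]^2$, the function $\sum_{m=0}^M(-x_1x_2)^m$ needs $M$ separable terms, even after subtracting a GAM. Give the first head three experts with weights $1$, $x_1x_2$, $\delta x_2^{M+1}$ and outputs $1$, $0$, $-(-x_1)^{M+1}/\delta$. As $\delta\to0$, its output converges uniformly to
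$$\frac{1-(-x_1x_2)^{M+1}}{1+x_1x_2}=\sum_{m=0}^M(-x_1x_2)^m.$$
A budget of two therefore suffices for every $M$. So algebraic independence in Theorem 1(a) cannot be weakened to linear independence. In contrast, $\sum_{m=1}^Me^{x_1^m+x_2^m}$ needs a budget of exactly $M$.

## 5 RELATED WORK

### 5.1 Additive Models and Mixtures of Experts

The closest work is Xiong et al. (2026), from which we take the architecture and the reduction of a GA²M to separable terms. Their bound (1) amounts to a budget of $4R$, and the construction in their proof uses $2R$. We know of no earlier lower bound on the number of experts in an NAE.

Universality is known for mixtures of experts with affine logits (Nguyen et al., 2016). He et al. (2026) prove it for a fixed number of active experts and a growing pool. This is consistent with Theorem 1, whose error floor depends on the pool size $\mathbf K$. Phan et al. (2026) obtain universality and rates for additive models of learned projections. Malykhin (2020, Statement 4.2) proved the order $m^{-s/(q-1)}$ for approximating $C^s$ functions of $q$ variables by $m$ products. Theorem 2 follows his method.

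### 5.2 Differential and Algebraic Obstructions

Lower bounds from the rank of a mixed Hessian go back to Abelson (1980). Filom et al. (2020) derive differential constraints for smooth networks. Commutators appear in the border rank bounds of Strassen (1983) and in the displacement rank of Kailath et al. (1979). Drton et al. (2007) study equations for low-rank plus diagonal matrices, also using complex closures. Lemma 3 draws on these ideas.

Differential constraints need not survive uniform limits (Buck, 1980), which is why Lemma 4 is needed. Polynomial equations on finite sets do survive, and Yarotsky (2023) uses such equations to rule out universality of fixed formulas.

### 5.3 Semialgebraic Regularity

Lemma 6 below is a version of the semialgebraic density theorem, which grew out of Alon et al. (2005) and Fox et al. (2012). A general definable form is Corollary 4.6 of Chernikov and Starchenko (2018). We include a short random sampling proof of the version we need. The derivative estimate in Lemma 7 is of a kind familiar from Yomdin–Gromov parametrization. Our contribution is to combine these tools with the commutator so that the lower bound matches the construction exactly.

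## 6 CONCLUSION

To approximate every target with a given interaction pattern, an NAE needs one active expert per feature and one more per separable term, and these suffice. The count does not depend on which features interact or on how the experts are distributed among the heads. For positive factors, it does not depend on the order of the interactions either.

Three questions remain open. We have not made the error floor explicit. For higher-order products whose factors change sign, Lemma 1 and Theorem 1 place the worst-case budget between $R$ and $\sum_m(|T_m|-1)$. Finally, when expert outputs must stay bounded and every pair has $M$ terms, Proposition 1 leaves a gap of at most $\lfloor n/2\rfloor-1$ experts per feature.

## References

- Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *J. ACM* 27, 384–392.
- Alon, N., Pach, J., Pinchasi, R., Radoičić, R., and Sharir, M. (2005). Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A* 111.
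- Buck, R. C. (1980). The solutions to a smooth PDE can be dense in C[I]. MRC Technical Summary Report 2036, University of Wisconsin.
- Chernikov, A., and Starchenko, S. (2018). Regularity lemma for distal structures. *J. Eur. Math. Soc.* 20. arXiv:1507.01482.
- Drton, M., Sturmfels, B., and Sullivant, S. (2007). Algebraic factor analysis: tetrads, pentads and beyond. *Probab. Theory Related Fields* 138.
- Filom, K., Kording, K. P., and Farhoodi, R. (2020). PDE constraints on smooth hierarchical functions computed by neural networks. arXiv:2005.08859.
- Fox, J., Gromov, M., Lafforgue, V., Naor, A., and Pach, J. (2012). Overlap properties of geometric expanders. *J. Reine Angew. Math.* 671.
- He, S., Yang, B., Hu, J., Gao, Z., and Yang, Y. (2026). Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.
- Kailath, T., Kung, S.-Y., and Morf, M. (1979). Displacement ranks of matrices and linear equations. *J. Math. Anal. Appl.* 68.
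- Lou, Y., Caruana, R., Gehrke, J., and Hooker, G. (2013). Accurate intelligible models with pairwise interactions. *KDD*.
- Malykhin, Y. (2020). Matrix and tensor rigidity and $L_p$-approximation. arXiv:2010.14801.
- Mumford, D. (1976). *Algebraic Geometry I: Complex Projective Varieties*. Springer.
- Nguyen, H. D., Lloyd-Jones, L. R., and McLachlan, G. J. (2016). A universal approximation theorem for mixture of experts models. arXiv:1602.03683.
- Phan, N. N., Du, Q., Clayton, J. D., and Sun, W. (2026). Projected neural additive models as universal approximators. arXiv:2611.10186.
- Strassen, V. (1983). Rank and optimal computation of generic tensors. *Linear Algebra Appl.* 52/53.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
- Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.
- Xiong, G., Sinha, S., and Zhang, A. (2026). Neural Additive Experts: Context-gated experts for controllable model additivity. *AISTATS*. arXiv:2602.10585.
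- Yarotsky, D. (2023). Structure of universal formulas. *NeurIPS*.

## A PROOFS FOR SECTION 3

A semialgebraic set has *complexity at most $b$* if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$ in at most $b$ real variables. The coefficients are unrestricted. The complexity of a map is that of its graph, and we identify $\mathbb C$ with $\mathbb R^2$.

We use the following standard facts (van den Dries, 1998, Chapters 2, 3, 6 and 7). The bounds are uniform because the coefficients can be treated as additional variables.

- **(S1)** A set defined by a fixed first-order formula from real parameters and sets of bounded complexity has bounded complexity. This covers projections, compositions, partial derivatives, and the set of points near which a map is defined and $C^2$.
- **(S2)** If $Z\subset\mathbb R^d\times\mathbb R^{d'}$ has bounded complexity, there is a map $\alpha$ of bounded complexity on its projection to $\mathbb R^d$ such that $(z,\alpha(z))\in Z$.
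- **(S3)** A semialgebraic map on $U\subset\mathbb R^d$ is defined and $C^2$ on a neighborhood of almost every point of $U$.
- **(S4)** A subset of $\mathbb R$ of bounded complexity has boundedly many connected components.

### A.1 Two auxiliary lemmas

**Lemma 6 (Homogeneous product).** For all $n,p,t\ge1$ and $\rho>0$ there is $c>0$ with the following property. Let $\xi_1,\dots,\xi_n$ be independent bounded random vectors in $\mathbb R^p$. Let $L_1,\dots,L_t:(\mathbb R^p)^n\to\mathbb R$ be affine in each argument, and suppose
$$\Pr\big(L_s(\xi_1,\dots,\xi_n)\ge0\text{ for all }s\big)\ge\rho.$$
Then there are sets $\Delta_j$, each the convex hull of at most $p+1$ points, such that $\Pr(\xi_j\in\Delta_j)\ge c$ and every $L_s$ is nonnegative on $\Delta_1\times\dots\times\Delta_n$.

*Proof.* We use induction on $n$, starting from the trivial case $n=0$. Put $\eta=(\xi_2,\dots,\xi_n)$, and let $\Gamma$ be a closed cube containing the range of $\xi_1$. The polytope
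$$P(\eta)=\{v\in\Gamma:L_s(v,\eta)\ge0\text{ for all }s\}$$
is defined by $t+2p$ affine inequalities, which we label in a fixed way.

Let $r=p(p+1)+1$, and let $\eta^1,\dots,\eta^r$ be independent copies of $\eta$, independent of $\xi_1$. Conditioning on $\xi_1$ and applying Jensen's inequality gives
$$\Pr\Big(\xi_1\in\bigcap_{l=1}^rP(\eta^l)\Big)\ge\rho^r.$$
On this event, Carathéodory's theorem places $\xi_1$ in the convex hull $\Delta$ of $p+1$ vertices of the intersection, with repetitions allowed. Each vertex is the unique solution of $p$ of the defining inequalities, taken as equalities. So $\Delta$ is specified by a list of $p(p+1)$ labels chosen from $r(t+2p)$.

It follows that one fixed list, with probability at least
$$c_1=\rho^r\big/\big(r(t+2p)\big)^{p(p+1)},$$
specifies a set $\Delta$ with $\xi_1\in\Delta\subseteq\bigcap_lP(\eta^l)$. Since $r>p(p+1)$, this list uses no inequality from some copy $\eta^l$. By Fubini's theorem, we can fix the other copies so that the conditional probability is still at least $c_1$. This gives a deterministic set $\Delta_1$ with
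$$\Pr(\xi_1\in\Delta_1)\cdot\Pr\big(\Delta_1\subseteq P(\eta)\big)\ge c_1.$$
Both factors are therefore at least $c_1$.

Let $v_0,\dots,v_p$ generate $\Delta_1$. The $t(p+1)$ functions $L_s(v_h,\cdot)$ are simultaneously nonnegative at $\eta$ with probability at least $c_1$. The induction hypothesis for these functions gives $\Delta_2,\dots,\Delta_n$. Since each $L_s$ is affine in its first argument, it is nonnegative on the whole product. ∎

**Lemma 7 (A point with small Hessian).** Let $U\subset[1,2]^d$ be open with Lebesgue measure at least $c>0$. Let $h:U\to\mathbb C$ be $C^2$, semialgebraic of complexity at most $b$, and bounded in absolute value by $\epsilon>0$. Then $\|\nabla^2h(z)\|\le A\epsilon$ at some $z\in U$, where $A$ depends only on $b,c,d$.

*Proof.* Let $g$ be a real $C^1$ function of bounded complexity on an open set $V\subset[1,2]^d$. Consider a line parallel to the $l$-th axis. By (S1) and (S4), the sets $\{\partial_lg>0\}$ and $\{\partial_lg<0\}$ meet this line in boundedly many intervals. On each interval $g$ is monotone, so the integral of $|\partial_lg|$ over it is at most $2\sup|g|$. Fubini's theorem gives
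$$\int_V|\partial_lg|\le A_1\sup_V|g|,\tag{6}$$
where $A_1$ depends only on the complexity bound.

Apply (6) to the real and imaginary parts of $h$. By Markov's inequality, for a suitable $A_2=A_2(b,c,d)$, the open set
$$V=\{z\in U:|\nabla h(z)|<A_2\epsilon\}$$
has measure at least $c/2$. Its complexity is bounded independently of $\epsilon$.

Now apply (6) on $V$ to the real and imaginary parts of each first derivative of $h$. This gives $\int_V\|\nabla^2h\|\le A_3\epsilon$. Some point of $V$ therefore has $\|\nabla^2h\|\le2A_3\epsilon/c$. ∎

### A.2 Proof of Lemma 4

In this proof, all constants and complexity bounds depend only on $\mathbf K,\mathbf C,\mathcal T$. Write $a(z)=(a_1(z_1),\dots,a_n(z_n))$.

Suppose that, for some $\epsilon>0$ and some maps $a_j$ as in the lemma, every $z\in\Omega^n$ admits a mask $S$ with
$$D_S(a(z))\ne0,\qquad|\Phi_S(a(z))-Q(z)|\le\epsilon.\tag{7}$$
It suffices to bound $\epsilon$ below by a positive constant.

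**(1) One mask.** Let $\rho$ be the reciprocal of the number of masks. The cube $\Omega^n$ has measure $1$, so a single mask $S$ satisfies (7) on a set of measure at least $\rho$. Let $\gamma>0$ be the smallest nonzero value of $|D_S(a(z))|^2$. It exists because the $a_j$ take finitely many values. On that set,
$$|D_S(a)|^2-\gamma\ge0,\qquad\epsilon^2|D_S(a)|^2-|P_S(a)-Q(z)D_S(a)|^2\ge0.\tag{8}$$
Conversely, any pair $(z,a)$ that satisfies (8) satisfies (7).

**(2) A product of sets of bounded complexity.** The left sides of (8) are real polynomials of bounded degree in the coordinates of $z_j$, $\operatorname{Re}a_j$ and $\operatorname{Im}a_j$. The numbers $\epsilon$ and $\gamma$ enter only as coefficients.

Let $\nu_j(z_j,a_j)\in\mathbb R^p$ list all monomials up to this degree in the variables of feature $j$, including the constant monomial. Pad with zeros so that $p$ is the same for all $j$. Both polynomials in (8) are then multilinear functions of $\nu_1,\dots,\nu_n$.

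Take the $z_j$ independent and uniform on $\Omega$. The vectors $\xi_j=\nu_j(z_j,a_j(z_j))$ are independent and bounded, so Lemma 6 gives a constant $c>0$ and sets $\Delta_j$. Define
$$Z_j=\{(z_j,a_j)\in\Omega\times\mathcal A_j:\nu_j(z_j,a_j)\in\Delta_j\}.$$
Each $Z_j$ has bounded complexity by (S1), and its projection to $\Omega$ has measure at least $c$. Moreover, (8) holds at every point of $Z_1\times\dots\times Z_n$, including points that are not on the graphs of the original maps.

**(3) Smooth replacement encoders.** By (S2), choose maps $\alpha_j$ of bounded complexity with $(z_j,\alpha_j(z_j))\in Z_j$ on these projections. By (S1) and (S3), each $\alpha_j$ is $C^2$ on an open set $U_j$ of bounded complexity and measure at least $c$. On $U=\prod_jU_j$, put
$$F(z)=\Phi_S(\alpha_1(z_1),\dots,\alpha_n(z_n)).$$
By (8), the denominator does not vanish on $U$, and $|F-Q|\le\epsilon$ there. The function $F-Q$ is $C^2$ and has bounded complexity, and $U$ has measure at least $c^n$.

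**(4) Comparison of ranks.** Lemma 7 gives a point $z\in U$ with $\|\nabla^2(F-Q)(z)\|\le A\epsilon$. Since $\|\Lambda\|=n$,
$$\big\|[\Lambda,\nabla^2F(z)]-[\Lambda,\nabla^2Q(z)]\big\|\le2nA\epsilon.$$
By Lemma 3(a), the first commutator has rank at most $2B<2R$. By Lemma 3(b), the left side is at least $1$. Hence $\epsilon\ge1/(2nA)$, and $\epsilon_0=1/(4nA)$ has the required property. ∎

### A.3 Proof of Theorem 2

**Upper bound.** By Jackson's theorem on the cube, each $f_T$ is within $O(L^{-s})$ of a polynomial of degree less than $L$ in each variable. Grouping by the exponents of the last $q-1$ variables writes this polynomial as a sum of $L^{q-1}$ products of univariate functions.

By Lemmas 1 and 2, the sum of these polynomials lies in the closure of $\mathrm{NAE}(K)$ whenever
$$n(K-1)\ge\binom nq(q-1)L^{q-1}.$$
Take the largest such $L$. For the finitely many $K$ that admit no $L\ge1$, use $\hat y=0$.

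**Lower bound.** Consider the centers of the $L^q$ congruent subcubes of $[0,1]^q$, with the other $n-q$ features fixed at $0$. Place rescaled smooth bumps with disjoint supports at these centers. For every choice of signs, this gives an $f\in\mathcal H_q^s$ with values $\pm cL^{-s}$ of those signs, where $c=c(q,s)>0$.

On this grid, a member of $\mathrm{NAE}(K)$ is determined by at most $p=1+n(n+1)KL$ real parameters: $\omega_0$ and the values of the $g_{ik}$ and $w_{ikj}$. Multiplying by the $n$ positive denominators shows that its sign at each grid point is the sign of a polynomial of degree at most $n^2+1$ in these parameters.

Warren (1968) proved that $l\ge p$ polynomials of degree at most $d$ in $p$ real variables have at most $(4edl/p)^p$ sign patterns without zeros. Choose $t_0\ge1$ such that $2^t>4e(n^2+1)t$ for all $t\ge t_0$. Then choose $L=O(K^{1/(q-1)})$ such that $t=L^q/p\ge t_0$. The number of sign patterns without zeros attained by $\mathrm{NAE}(K)$ on the grid is at most
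$$\big(4e(n^2+1)t\big)^p<2^{tp}=2^{L^q}.$$
Some pattern is therefore missed. The corresponding $f$ is at distance at least $cL^{-s}\gtrsim K^{-s/(q-1)}$ from every member of $\mathrm{NAE}(K)$. ∎
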